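\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Fisher-Consistent Codes for Angle-Based\\ Cost-Sensitive Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angle-based cost-sensitive classifiers encode $K$ classes by a regular simplex in $\R^{K-1}$, whatever the cost matrix may be. Since many cost matrices have small rank, we ask when a code of smaller dimension keeps the same loss Fisher consistent. Suppose that some distribution of full support gives all predictions equal expected cost. Then a consistent code has dimension at least the rank minus one. We show that this bound is attained, for all margin losses or for a single generic one, if and only if the columns of the cost matrix are affinely equivalent to an orbit of a finite reflection group, and we find all the codes that attain it. The same criterion governs the exponential and logit losses when the costs are affine functions of the code. Without such symmetry the rank can be very misleading. For a generic loss and rankings of $m\ge8$ items, the least dimension is exactly $m-1$ for the Spearman cost, $m!/2$ for the Kendall cost and $m!-1$ for the matching cost. For invertible cost matrices the simplex is the only consistent code, up to a linear map.
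\end{abstract}

\section{Introduction}

A multicategory classifier usually represents each class by a vector, fits a vector-valued function, and predicts the class whose vector is best aligned with the fitted value. The dimension of this code is the number of functions to be estimated. When all mistakes are equally costly, symmetry suggests the regular simplex \citep{Mroueh2012,Zhang2014}. \citet{Yang2020} combined the simplex with the cost-weighted loss of \citet{Lee2004}, proved Fisher consistency for every differentiable convex margin loss with negative derivative, and derived boosting algorithms. Related risk bounds are given by \citet{Pires2013}. In this framework the costs enter the loss, but they have no influence on the code. If the classes are directions, sets of labels or rankings, then $K$ is much larger than the rank of the cost matrix, and it is natural to ask whether a code adapted to the costs could replace the simplex.

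Earlier work on smaller codes follows three lines. The first lets the surrogate be redesigned. If the columns of the cost matrix have affine dimension $r$, a quadratic surrogate is consistent in dimension $r$ \citep{Ramaswamy2016,Osokin2017}. Lower bounds that apply to all convex surrogates therefore never exceed $r$. The second line keeps the $0$--$1$ cost and varies the code. \citet{Saberian2019} design real codewords for boosting, and \citet{Nueve2024} obtain consistency under low noise from cubes and permutahedra. For binary output codes with sum decoding, consistency is equivalent to equidistance of the codewords \citep{James1998,Kumoi2026}. The third line, which is closest to our setting, uses the cost-weighted loss with one particular code. \citet{Mao2024} use the cube for multi-label learning, and their results cover the Hamming cost. To our knowledge, the codes that are consistent for a given cost matrix have not been characterized.

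In this paper we show that the relevant property of the simplex is that it is an orbit of a finite reflection group. Every such orbit is a consistent code for a corresponding family of costs (Theorem~\ref{thm:suff}). Our main result is the converse. For balanced cost matrices, which include all those with equal column sums, these are the only codes of the least possible dimension $r$ that are consistent for a generic loss (Theorem~\ref{thm:main}). No symmetry of the costs or of the code is assumed, and the code may be chosen after the loss. A separate argument treats the exponential and logit losses (Theorem~\ref{thm:standard}). We also obtain exact dimensions far above $r$. For example, there are cost matrices of rank four that need all $K-1$ dimensions.

Section~\ref{sec:review} sets out the cost matrices and losses under study. Section~\ref{sec:codes} introduces reflection codes and proves the characterization. Section~\ref{sec:costs} computes the least dimension for several families of costs, and Section~\ref{sec:conc} concludes. Quoted results are stated in the Appendix.

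\section{Review of Cost Matrices and Angle-Based Losses}\label{sec:review}

In this section we attach a polytope to the cost matrix and write the angle-based loss for an arbitrary code. Products, quotients and functions of vectors in $\R^K$ are taken entrywise, and $e_1,\dots,e_K$ is the standard basis.

\subsection{Cost Matrices}

Let $K\ge3$, and let $C_{y,t}$ be the cost of predicting $t$ when the class is $y$. We assume that $C_{y,y}=0$ and $C_{y,t}>0$ for $t\neq y$. If $p$ is the vector of conditional class probabilities, then $c=C^\top p$ lists the expected costs, and the Bayes classes form the set $\argmin c$. The scale of $p$ will not matter, so we put
\[
\Omega=\{C^\top p:\ p\in(0,\infty)^K\}.
\]
This is a convex cone of positive vectors, and it is open in the row space $L$ of $C$.

We call $C$ \emph{balanced} if $\one\in\Omega$. This is the condition under which \citet{Ramaswamy2016} determine the least dimension of an unrestricted convex surrogate to within one. For balanced $C$, let $r=\rank C-1$ and $L_0=L\cap\one^\perp$, and choose $v_1,\dots,v_K\in\R^r$ so that
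\[
L_0=\{h(a):a\in\R^r\},\qquad h(a)=(\ip{a}{v_t})_{t=1}^K .
\]
Then $\sum_tv_t=0$. The \emph{cost polytope} $V=\operatorname{conv}\{v_1,\dots,v_K\}$ is affinely equivalent to the convex hull of the columns of $C$. The $v_t$ are $K$ distinct vertices, because row $t$ of $C$ is an affine function on $V$ with its only minimum at $v_t$. For small $\lambda>0$, the vector $\one-\lambda h(a)$ belongs to $\Omega$ and has Bayes set $\argmax h(a)$.

The polytope $V$ is \emph{indecomposable} if, whenever $x_1,\dots,x_K\in\R^r$ satisfy $x_t-x_s=\kappa_{ts}(v_t-v_s)$ on every edge $\{t,s\}$, the scalars $\kappa_{ts}$ are all equal. Two observations help to check this. Three mutually adjacent vertices are not collinear, so their three scalars agree. Also, it suffices that the scalars agree on a connected spanning subgraph.

\subsection{Angle-Based Losses}

A \emph{code} of dimension $d$ is a list $W=(w_1,\dots,w_K)$ of vectors spanning $\R^d$. A value $f\in\R^d$ predicts a class in $\argmax_t\ip{f}{w_t}$. This is the least-angle rule when the $w_t$ have equal norms, although we do not require that. The loss of \citet{Yang2020} is
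\begin{equation}\label{eq:loss}
\sum_{t=1}^K C_{y,t}\,\ell(-\ip{f}{w_t}).
\end{equation}
We call $\ell:\R\to[0,\infty)$ \emph{admissible} if it is convex and differentiable with $\ell'<0$. We call it \emph{smooth} if it is also infinitely differentiable with $\ell''>0$. The function $\psi(x)=-\ell'(-x)$ is positive and nondecreasing.

The code matters only through its \emph{score space} $U=\{(\ip{f}{w_t})_t:f\in\R^d\}$. Codes with the same score space differ by an invertible linear map and are called \emph{equivalent}. The simplex has $U=\one^\perp$. The conditional risk is $R_c(u)=\sum_tc_t\ell(-u_t)$, and $u\in U$ minimizes it over $U$ exactly when
\begin{equation}\label{eq:foc}
c\,\psi(u)\in U^\perp .
\end{equation}
If $U^\perp$ contains a positive vector, then $\max_tu_t\ge\eta\|u\|$ on $U$ for some $\eta>0$. Hence
\begin{equation}\label{eq:coercive}
R_c(u)\ge\eta\,\psi(0)\,(\min_tc_t)\,\|u\|,\qquad u\in U .
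\end{equation}

\section{Class Codes with Fisher Consistency}\label{sec:codes}

We first derive some consequences of consistency. We then construct consistent codes from reflection groups and show that the construction is exhaustive in dimension $r$.

\subsection{Fisher Consistency of a Code}

\begin{definition}\label{def:fc}
A code $W$ is \emph{Fisher consistent} for $C$ and $\ell$ if, for every $c\in\Omega$, the risk $R_c$ attains its minimum on $U$ and every minimizer $u$ satisfies $\argmax u\subseteq\argmin c$.
\end{definition}

As in the usual notion of calibration, distributions with several Bayes classes are included, and any Bayes class is then an acceptable prediction.

\begin{lemma}\label{lem:basic}
Let $W$ be Fisher consistent for $C$ and an admissible $\ell$.
\begin{enumerate}
\item[(i)] The $w_t$ are $K$ distinct vertices of their convex hull.
\item[(ii)] If $c\in\Omega$ and $t,s\in\argmin c$, then some minimizer $u$ has $t\in\argmax u$, and every minimizer has $\psi(u_t)=\psi(u_s)$.
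\item[(iii)] If $C$ is balanced, then $U\subseteq\one^\perp$, and the orthogonal projection $Q$ onto $U$ is injective on $L_0$. In particular, $d\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c\in\Omega$. For $\lambda>0$ the vector $c+\lambda C^\top e_t$ lies in $\Omega$. For large $\lambda$ its only Bayes class is $t$, so $w_t$ is the unique maximizer of a linear functional. This proves (i).

If $t\in\argmin c$, then $t$ is the only Bayes class for every $\lambda>0$. By \eqref{eq:foc} and \eqref{eq:coercive}, the corresponding minimizers stay bounded as $\lambda\downarrow0$. Any limit point $u$ minimizes $R_c$ and has $t\in\argmax u$. Each term of $R_c$ is affine on the segment between two minimizers, so the vector $\psi(u)$ is the same for all minimizers. Every Bayes class thus carries a largest entry of this vector, which proves (ii).

Taking $c=\one$ in (ii) and \eqref{eq:foc} gives $\one\in U^\perp$. Suppose that $h\in L_0$ and $Qh=0$. Then $u=0$ is a minimizer for $c=\one-\lambda h$, so all classes are Bayes classes and $h=0$.
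\end{proof}

For smooth $\ell$ the minimizer $u(c)$ is unique, and Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:argmax}
\argmax u(c)=\argmin c,\qquad c\in\Omega .
\end{equation}
For balanced $C$, define $v'_1,\dots,v'_K\in\R^r$ by $Qh(a)=(\ip{a}{v'_t})_t$.

\begin{lemma}\label{lem:first}
Let $W$ be Fisher consistent for a balanced $C$ and a smooth $\ell$. Then
\begin{equation}\label{eq:first}
u(\one-\lambda h)=\lambda\frac{\psi(0)}{\psi'(0)}Qh+O(\lambda^2),\qquad h\in L_0,
\end{equation}
and $v'_t-v'_s\in\R(v_t-v_s)$ for every edge $\{t,s\}$ of $V$. Moreover:
\begin{enumerate}
\item[(i)] If $d=r$, then $W$ is equivalent to $(v'_t)$, and $\argmax_t\ip{a}{v'_t}=\argmax_t\ip{a}{v_t}$ for all $a$.
\item[(ii)] If $V$ is indecomposable, then $L_0\subseteq U$ and $v'_t=v_t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The implicit function theorem, applied to $Q[(\one-\lambda h)\psi(u)]=0$ at $(\lambda,u)=(0,0)$, gives \eqref{eq:first}. Letting $\lambda\downarrow0$ in \eqref{eq:argmax}, we obtain
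\begin{equation}\label{eq:cones}
\argmax h(a)\subseteq\argmax Qh(a).
\end{equation}
The vectors $a$ that expose the edge $\{t,s\}$ form a nonempty open subset of $(v_t-v_s)^\perp$. By \eqref{eq:cones} they are orthogonal to $v'_t-v'_s$, so this vector is parallel to the edge.

If $d=r$, then $U=QL_0$, so $W$ is equivalent to $(v'_t)$ and the $v'_t$ are distinct vertices. By \eqref{eq:cones}, the normal cone at $v_t$ is contained in the normal cone at $v'_t$. The former cones cover $\R^r$, and an interior point of one of the latter lies in no other. The cones are therefore equal, which proves (i).

If $V$ is indecomposable, then $v'_t=\kappa v_t$ for a scalar $\kappa$, since both lists sum to zero. The projection $Q$ acts injectively on $L_0$ as multiplication by $\kappa$, so $\kappa=1$.
\end{proof}

\subsection{Reflection Codes}

A finite reflection group is a finite group $G$ generated by orthogonal reflections $x\mapsto x-2\ip{n}{x}n$. We call the unit normals $\pm n$ of the reflections in $G$ its \emph{roots}.

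\begin{definition}\label{def:refl}
A code is a \emph{reflection code} for $C$ if it is equivalent to a code $W$ of the following kind. The $w_t$ are distinct, sum to zero, and form one orbit of a finite reflection group $G$. Let $G$ act on the classes by $w_{gt}=gw_t$. There are vectors $\tilde v_t\in\R^d$ such that
\begin{enumerate}
\item[(i)] $\tilde v_{gt}=g\tilde v_t$ for all $g\in G$ and all $t$;
\item[(ii)] $\sgn\ip{n}{\tilde v_t}=\sgn\ip{n}{w_t}$ for all roots $n$ and all $t$;
\item[(iii)] $C_{y,t}=b_y-\ip{a_y}{\tilde v_t}$ for some $b_y\in\R$ and $a_y\in\R^d$.
\end{enumerate}
\end{definition}

The simplest case is $\tilde v_t=w_t$, where the rows of $C$ need only be affine functions of the code. Every function on the vertices of a simplex is affine, so the simplex is a reflection code for every $C$. The next theorem thus extends Theorem~1 of \citet{Yang2020}. Its proof pairs points across a mirror, a standard device in group majorization \citep{Eaton1977}.

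\begin{theorem}\label{thm:suff}
A reflection code for $C$ is Fisher consistent for every admissible loss.
\end{theorem}

\begin{proof}
Minimizers exist by \eqref{eq:coercive}, since $\one\in U^\perp$. Write $c_t=b-\ip{a}{\tilde v_t}$, and let $u_t=\ip{f}{w_t}$ be a minimizer. We claim that $\ip{a}{n}>0$ implies $\ip{f}{n}>0$ for every root $n$. Let $S$ be the corresponding reflection. By \eqref{eq:foc},
\[
0=\sum_{t:\ \ip{n}{w_t}>0}\ip{n}{w_t}\big[c_t\psi(u_t)-c_{St}\psi(u_{St})\big].
\]
The sum is nonempty, and each index in it has $c_{St}-c_t=2\ip{a}{n}\ip{n}{\tilde v_t}>0$. If $\ip{f}{n}\le0$, then also $u_t\le u_{St}$, and every term is negative. This proves the claim.

Suppose that $s$ is not a Bayes class. Then $\tilde v_s$ does not maximize $\ip{a}{\cdot}$ on its orbit. By Fact~A of the Appendix, some root $n$ has $\ip{a}{n}>0>\ip{n}{\tilde v_s}$. It follows that $u_{Ss}-u_s=-2\ip{f}{n}\ip{n}{w_s}>0$, so $s\notin\argmax u$.
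\end{proof}

\subsection{Characterization for Generic Losses}

A particular loss may satisfy algebraic identities that a code could exploit. The following definition excludes them. It is modelled on the Schanuel-type condition for generic functions studied by \citet{Zilber2002} and \citet{Wilkie2005}.

\begin{definition}
A smooth loss is \emph{generic} if, for every $N$ and all distinct reals $z_1,\dots,z_N$, the numbers $z_1,\dots,z_N,\ell'(z_1),\dots,\ell'(z_N)$ have transcendence degree at least $N$ over $\mathbb Q$.
\end{definition}

\begin{lemma}\label{lem:generic}
The generic losses are residual, and hence dense, among the smooth losses in the Whitney $C^\infty$ topology.
\end{lemma}

\begin{proof}
The inequalities $\ell>0$, $\ell'<0$, $\ell''>0$ define a Whitney-open set. A point of $\R^{2N}$ with transcendence degree below $N$ lies on one of countably many real algebraic sets of dimension below $N$. Each is a finite union of manifolds of codimension greater than $N$. The map $z\mapsto(z,\ell'(z))$ has an $N$-dimensional domain, so it is transverse to such a manifold only if it misses it. The result follows from Fact~B.
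\end{proof}

We now show that consistency along a tie between two classes forces a symmetry of the entire code.

\begin{theorem}\label{thm:swap}
Let $W$ be Fisher consistent for a balanced $C$ and a generic $\ell$. Suppose that $d=r$ or that $V$ is indecomposable. Then for every edge $\{t,s\}$ of $V$ there is an involution $\sigma$ of the classes such that $\sigma t=s$, permuting coordinates by $\sigma$ preserves $U$, and
\[
v'_k-v'_{\sigma k}\in\R(v_t-v_s),\qquad v_k-v_{\sigma k}\in\R(v_t-v_s)\qquad\text{for all }k .
\]
\end{theorem}

\begin{proof}
Put $\delta=v_t-v_s$. Choose $a\in\delta^\perp$ that exposes the edge and is orthogonal to none of the finitely many vectors
\begin{equation}\label{eq:avoid}
v'_k-v'_l,\qquad v_k+v_{k'}-v_l-v_{l'},
\end{equation}
except those in $\R\delta$. Indices may repeat here. Let $h=h(a)$, and for large integers $j$ let $c^j=\one-h/j$ and $u^j=u(c^j)$.

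Since $u^j\to0$, we can pass to a subsequence in which no two of the $u^j$ share a nonzero value. We can also arrange that the level sets of $u^j$ form a fixed partition $\mathcal B$ of the classes, with a fixed number $q$ of nonzero levels. By \eqref{eq:argmax}, $\{t,s\}$ is a block. Let $U_{\mathcal B}$ consist of the vectors in $U$ that are constant on blocks. Let $E_j$ replace a vector by its $c^j$-weighted average on each block. Clearly $E_jU\supseteq U_{\mathcal B}$.

\emph{Step 1: $E_jU=U_{\mathcal B}$ for all but finitely many $j$.} Let $F$ be the field generated by $\psi(0)$ and the coordinates of $h,w_1,\dots,w_K$. It has finite transcendence degree $D$ over $\mathbb Q$. The space $U_{\mathcal B}$ is defined over $F$, so the entries of $u^j$ have transcendence degree at most $\dim U_{\mathcal B}$ over $F$.

By \eqref{eq:foc}, the vector $\psi(u^j)$ belongs to
\[
\Big\{g\in\R^K:\ g\text{ is constant on blocks and }\sum_kc^j_kg_kx_k=0\text{ for all }x\in E_jU\Big\}.
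\]
This space is defined over $F$ and has dimension $|\mathcal B|-\dim E_jU$. If $u^j$ has no zero level, then $|\mathcal B|=q$. Otherwise $|\mathcal B|=q+1$, and fixing the value on the zero level at $\psi(0)\ne0$ lowers the dimension by one. In both cases the entries of $\psi(u^j)$ have transcendence degree at most $q-\dim E_jU$ over $F$.

Suppose that $E_jU\ne U_{\mathcal B}$ for $N$ indices $j$. Their $Nq$ distinct nonzero levels, together with the values of $\psi$ at these levels, then have transcendence degree at most $D+N(q-1)$ over $\mathbb Q$. Genericity makes this degree at least $Nq$. Hence $N\le D$.

\emph{Step 2: the involution.} Let $j\to\infty$ along the subsequence. Step~1 shows that the unweighted block average $E$ preserves $U$, and \eqref{eq:first} shows that $Qh$ is constant on blocks. By the choice of $a$, the points $v'_k$ in one block lie on a line parallel to $\delta$. In both cases of Lemma~\ref{lem:first} they are distinct vertices of a polytope, so a block has at most two elements. Thus $2E-I$ permutes the coordinates by an involution $\sigma$. It has all the required properties, except possibly the last. If $V$ is indecomposable, then $v'_k=v_k$ and the proof is complete.

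\emph{Step 3: the last property when $d=r$.} Take $x\in U$ with distinct entries, and put
\[
z_k=x_k-x_{\sigma k},\qquad y_k=z_k(h_k-h_{\sigma k}),\qquad \bar h_k=\tfrac12(h_k+h_{\sigma k}).
\]
Then $z\in U$, and direct calculation gives
\[
(E_jz)_k=-\frac{y_k}{2(j-\bar h_k)} .
\]
This vector lies in $U$ for infinitely many $j$. For distinct $\theta$, the functions $j\mapsto1/(j-\theta)$ are linearly independent on any infinite set. Therefore, for each $\theta$, the vector with entries $y^\theta_k=y_k\,\mathbb I(\bar h_k=\theta)$ lies in $U$. Write $y^\theta_k=\ip{b}{v'_k}$. Since $y^\theta_t=y^\theta_s$ and $v'_t-v'_s$ is a nonzero multiple of $\delta$, we have $b\perp\delta$.

Suppose that $y^\theta\neq0$. Its entries sum to zero, so it has a positive maximum at some $k$ and a negative minimum at some $l$. Then $\bar h_k=\bar h_l=\theta$, and the choice of $a$ gives $v_k+v_{\sigma k}-v_l-v_{\sigma l}\in\R\delta$. Hence
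\[
\ip{b}{v_k+v_{\sigma k}}=\ip{b}{v_l+v_{\sigma l}} .
\]
The vector $y^\theta$ is $\sigma$-invariant. By Lemma~\ref{lem:first}(i), the left side is thus twice the maximum of $\ip{b}{\cdot}$ on $V$, and the right side is twice the minimum. This forces $b=0$, a contradiction.

We conclude that $y=0$. Since $z_k\neq0$ whenever $\sigma k\neq k$, we get $h_k=h_{\sigma k}$ for all $k$. The choice of $a$ now gives $v_k-v_{\sigma k}\in\R\delta$.
\end{proof}

The involutions from different edges fit together to give the characterization.

\begin{theorem}\label{thm:main}
Let $C$ be balanced, and let $W$ have the least possible dimension $r=\rank C-1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $W$ is a reflection code for $C$.
\item[(b)] $W$ is Fisher consistent for every admissible loss.
\item[(c)] $W$ is Fisher consistent for at least one generic loss.
\end{enumerate}
Such a code exists if and only if the columns of $C$ are affinely equivalent to an orbit of a finite reflection group.
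\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} and Lemma~\ref{lem:generic} give (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c). By Lemma~\ref{lem:first} we may take $w_k=v'_k$. Then $\operatorname{conv}W$ and $V$ have the same graph, and corresponding edges are parallel.

The involution $\sigma$ of an edge preserves $U$, so there is a linear map $S$ with $Sw_k=w_{\sigma k}$. It satisfies $S^2=I$, and the range of $S-I$ is the line parallel to the edge. These maps permute a finite spanning set, so they generate a finite group $G$. After applying one invertible linear map to all $v_k$ and $w_k$, we may assume that $G$ is orthogonal. The generators then form the set $\mathcal R$ of all orthogonal reflections whose normals are edge directions. This set is closed under conjugation by $G$, because $G$ permutes the edges of $\operatorname{conv}W$. The graph is connected, so $G$ is transitive on the classes. Theorem~\ref{thm:swap} also gives
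\begin{equation}\label{eq:parallel}
(I+S)(v_k-v_{Sk})=0\qquad\text{for all }S\in\mathcal R\text{ and all }k .
\end{equation}

We next prove that $v_{Sk}=Sv_k$. Two distinct reflections $S,T\in\mathcal R$ generate a dihedral group $H$ of order $2\nu$, with $\nu\ge2$. Every reflection in $H$ is conjugate to $S$ or $T$, so it lies in $\mathcal R$. Let $\Pi$ be the plane spanned by the two normals. By \eqref{eq:parallel}, the component of $v_k$ orthogonal to $\Pi$ is constant on each $H$-orbit of classes.

Identify $\Pi$ with $\mathbb C$ so that $S$ is complex conjugation. Let $\rho\in H$ act as multiplication by a primitive $\nu$th root of unity $\omega$. Fix $k$, and let $A_i$ and $B_j$ be the $\Pi$-components of $v_{\rho^ik}$ and $v_{\rho^jSk}$. The reflection $\rho^{i+j}S$ exchanges these two classes, so
\[
A_i-B_j+\omega^{i+j}\big(\overline{A_i}-\overline{B_j}\big)=0,\qquad 0\le i,j<\nu .
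\]
Averaging over $j$ gives $A_i=\beta+\omega^i\alpha$ for some $\alpha,\beta\in\mathbb C$. Averaging over $i$ then gives $B_j=\beta+\omega^j\overline\alpha$. Thus $v_{gk}$ has $\Pi$-component $\beta+g\alpha$ for every $g\in H$, and $v_{Sl}-Sv_l=\beta-\overline\beta$ for every $l$ in the orbit of $k$.

The function $l\mapsto v_{Sl}-Sv_l$ is therefore invariant under $S$ and under every other $T\in\mathcal R$. By transitivity it is constant. Its values sum to zero, so it vanishes. Hence $\tilde v_k=v_k$ satisfies condition (i) of Definition~\ref{def:refl}, and condition (iii) holds because $L=\R\one\oplus L_0$.

For condition (ii), let $S\in G$ be a reflection with root $n$. If $Sk=k$, then $\ip{n}{v_k}=\ip{n}{w_k}=0$. Suppose that $Sk\ne k$. The $v_l$ are distinct and have equal norms, so $k$ is the unique maximizer of $l\mapsto\ip{v_k}{v_l}$. By Lemma~\ref{lem:first}(i),
\[
0<\ip{v_k}{w_k-w_{Sk}}=2\ip{n}{v_k}\ip{n}{w_k}.
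\]
This proves (a), and it shows that the $v_k$ form an orbit. Conversely, if the $v_k$ are affinely equivalent to an orbit of a finite reflection group, then $w_k=v_k$ is a reflection code.
\end{proof}

\subsection{Characterization for Standard Losses}

The exponential and logit losses are not generic, so they need a different argument. Let $\gamma_k=\psi^{(k)}(0)/k!$.

\begin{theorem}\label{thm:standard}
Let $C$ be balanced and let $W$ have dimension $r$. Suppose that the rows of $C$ are affine functions of $w_t$, or that $V$ is indecomposable. Let $\ell$ be a smooth loss with
\begin{equation}\label{eq:nonres}
\gamma_0\gamma_k\neq\gamma_1\gamma_{k-1}\qquad\text{for all }k\ge2 .
\end{equation}
Then $W$ is Fisher consistent for $\ell$ if and only if it is a reflection code for $C$.
\end{theorem}

\begin{proof}
Only necessity remains. Under either hypothesis, Lemmas~\ref{lem:basic} and~\ref{lem:first} give $U=L_0$. We may take $w_t=v_t$ and choose coordinates with $\sum_tv_tv_t^\top=I$. Let $n$ be the unit direction of an edge, and define polynomials on $n^\perp$ by
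\[
M_k(f)=\sum_t\ip{n}{v_t}\ip{f}{v_t}^k .
\]
Our normalizations give $M_0=M_1=0$. Suppose that $k\ge2$ and that $M_j=0$ for all $j<k$. Let $a$ expose the edge, and let $f_\lambda$ be the minimizer for $c=\one-\lambda h(a)$ with small $\lambda>0$. By \eqref{eq:argmax} and \eqref{eq:first}, we have $f_\lambda\in n^\perp$ and $f_\lambda=\lambda(\gamma_0/\gamma_1)a+O(\lambda^2)$. Condition \eqref{eq:foc} in the direction $n$ reads
\[
0=\sum_t\ip{n}{v_t}\big(1-\lambda\ip{a}{v_t}\big)\psi(\ip{f_\lambda}{v_t}).
\]
Expand $\psi$ at zero. The polynomials $M_j$ with $j<k$ vanish, as do their derivatives in the direction $a\in n^\perp$. What remains is
\[
0=\lambda^k\gamma_0^{k-1}\gamma_1^{-k}\,(\gamma_0\gamma_k-\gamma_1\gamma_{k-1})\,M_k(a)+O(\lambda^{k+1}).
\]
By \eqref{eq:nonres}, $M_k$ vanishes on an open subset of $n^\perp$, and hence identically. By induction all the $M_k$ vanish.

Choose $f\in n^\perp$ that separates the distinct lines $v_t+\R n$. The equations $M_k(f)=0$ form a Vandermonde system, so the numbers $\ip{n}{v_t}$ sum to zero on each line. A line contains at most two vertices. Hence the reflection with normal $n$ permutes the vertices and exchanges the ends of the edge. These reflections generate a finite group that is transitive on the vertices, so Definition~\ref{def:refl} holds with $\tilde v_t=w_t$.
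\end{proof}

\subsubsection{Exponential Loss}
For $\ell(z)=e^{-z}$ we have $\psi(x)=e^x$ and $\gamma_k=1/k!$. Thus \eqref{eq:nonres} holds.

\subsubsection{Logit Loss}
For $\ell(z)=\log(1+e^{-z})$ we have $\psi(x)=\frac12+\frac12\tanh(x/2)$. All odd Taylor coefficients of $\tanh$ are nonzero, and all even ones vanish. For $k\ge2$, exactly one of $\gamma_{k-1}$ and $\gamma_k$ is zero, so \eqref{eq:nonres} holds again.

\begin{remark}
Condition \eqref{eq:nonres} fails at every order for the barrier $\ell(z)=-\log(1+z)$, $z>-1$, where $\psi(x)=1/(1-x)$. This loss is not admissible, and it behaves differently. If $U=L_0$ and $c\in\Omega$ is scaled to the form $\one-h$ with $h\in L_0$, then $u=h$ solves \eqref{eq:foc}. The code $w_t=v_t$ then recovers the Bayes rule for every balanced $C$.
\end{remark}

\section{Least Code Dimension for Specific Costs}\label{sec:costs}

We now allow codes of any dimension and compute the least dimension of a consistent one.

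\subsection{Invertible Costs}

The first result needs neither balance nor genericity.

\begin{theorem}\label{thm:inv}
Let $C$ be invertible and $\ell$ admissible. A code is Fisher consistent if and only if it is equivalent to the simplex.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:suff}. For necessity, join $t$ and $s$ if $\argmin c=\{t,s\}$ for some $c\in\Omega$. The cone $\Omega$ is open in $\R^K$, every class is the unique Bayes class on a nonempty open subset, and a segment in general position meets no three-way tie. The resulting graph is therefore connected.

Take $c$ with $\argmin c=\{t,s\}$ and a minimizer $u$ with $t\in\argmax u$. Let $x\in U^\perp$. For small $\varepsilon$ of either sign, $c+\varepsilon x/\psi(u)$ lies in $\Omega$ and still has $u$ as a minimizer, by \eqref{eq:foc}. Thus $t$ remains a Bayes class, which forces $x_t/\psi(u_t)=x_s/\psi(u_s)$. Lemma~\ref{lem:basic}(ii) gives $x_t=x_s$. Hence $U^\perp\subseteq\R\one$, and $U^\perp\neq\{0\}$ by \eqref{eq:foc}.
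\end{proof}

The two credit rating costs of \citet{Yang2020} have the form $C_{j,k}=\alpha(k-j)_++\beta(j-k)_+$ with $\alpha,\beta>0$. For $1<k<K$, the second difference of $C^\top p$ at $k$ is $(\alpha+\beta)p_k$. The first and last entries then determine $p_K$ and $p_1$. These matrices are thus invertible, and the simplex was the only available choice for them. The theorem also shows that the cube code is inconsistent for the $0$--$1$ cost on sets of two or more labels, so its consistency cannot extend to all multi-label costs.

\subsection{Low-Rank Costs in General Position}

\begin{theorem}\label{thm:gp}
Let $K\geq4$ and let $C$ be balanced, with every four columns linearly independent. For a generic loss, every Fisher-consistent code is equivalent to the simplex.
\end{theorem}

\begin{proof}
No four vertices of $V$ are coplanar, so every two-dimensional face is a triangle. The edges at a vertex are linked through these faces, since the graph of the vertex figure is connected. Hence $V$ is indecomposable and $L_0\subseteq U$. No other pair of vertices spans a line parallel to a given edge $\{t,s\}$, so the involution in Theorem~\ref{thm:swap} is the transposition of $t$ and $s$. Taking $h\in L_0$ with $h_t\ne h_s$ and subtracting its transposed copy, we get $e_t-e_s\in U$. These vectors span $\one^\perp$.
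\end{proof}

For example, take unit vectors $x_1,\dots,x_K\in\R^3$, no four of them coplanar, with the origin in the interior of their convex hull. The cost $C_{j,k}=1-\cos\angle(x_j,x_k)$ has rank four, yet a generic loss needs dimension $K-1$.

\subsection{Structured Costs}

Suppose that $C_{j,k}$ is proportional to $\|x_j-x_k\|^2$, where the $x_k$ form an orbit of a finite orthogonal group. Then $C$ has equal column sums, so it is balanced. Its row space consists of all affine functions of $x_k$, so $V$ is affinely equivalent to $\operatorname{conv}\{x_k\}$.

The cube gives the Hamming cost for $m$ binary labels, and the regular polygon gives the circular cost $1-\cos(2\pi(j-k)/K)$. For rankings of $m$ items, let $\pi(i)$ denote the rank of item $i$. We consider three costs.
\begin{itemize}
\item The \emph{Spearman cost} $\sum_i(\pi(i)-\pi'(i))^2$ has $x_\pi=(\pi(i))_i$.
\item The \emph{Kendall cost} counts discordant pairs and has $x_\pi=(\sgn(\pi(i)-\pi(j)))_{i<j}$.
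\item The \emph{matching cost} $\#\{i:\pi(i)\ne\pi'(i)\}$ has $x_\pi$ equal to the permutation matrix.
\end{itemize}
The Hamming, circular and Spearman costs come from orbits of reflection groups. Theorem~\ref{thm:suff} and Lemma~\ref{lem:basic} therefore give the first three rows of Table~\ref{tab}. The next theorem gives the other two.

\begin{table}[h]
\centering
\caption{Least dimension of a Fisher-consistent code. The first three rows hold for every admissible loss, and the last two hold for every generic loss.}\label{tab}
\begin{tabular}{lcccl}
\toprule
Cost & Classes & $\rank C-1$ & Least dimension & Optimal code\\
\midrule
Hamming & $2^m$ & $m$ & $m$ & cube\\
Circular & $K$ & $2$ & $2$ & regular polygon\\
Spearman & $m!$ & $m-1$ & $m-1$ & permutahedron\\
Kendall, $m\ge8$ & $m!$ & $m(m-1)/2$ & $m!/2$ & cross-polytope\\
Matching, $m\ge3$ & $m!$ & $(m-1)^2$ & $m!-1$ & simplex\\
\bottomrule
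\end{tabular}
\end{table}

\begin{theorem}\label{thm:rank}
For a generic loss, the least dimension of a Fisher-consistent code is $m!-1$ for the matching cost with $m\ge3$, and $m!/2$ for the Kendall cost with $m\ge8$.
\end{theorem}

\begin{proof}
\emph{Matching cost.} If $\pi^{-1}\pi'$ has exactly one nontrivial cycle, then $x_\pi$ and $x_{\pi'}$ are the only permutation matrices supported on the union of their supports. They therefore form an edge. Two transpositions that share one index have a $3$-cycle as their product, so the corresponding edges at $\pi$ lie in a triangle. Hence all transposition edges have the same scalar $\kappa$, and $V$ is indecomposable.

Differences of vertices have entries in $\{0,\pm1\}$, so parallel differences are equal up to sign. If the cycle has length $m$ or $m-1$, then $x_\pi-x_{\pi'}$ determines both permutations. The involution of such an edge is thus a transposition, and $e_\pi-e_{\pi'}\in U$ as in Theorem~\ref{thm:gp}. The cycles $(1\,2\cdots m)$ and $(1\,2\cdots m-1)$ differ by a transposition, so their conjugates generate the symmetric group. These edges therefore connect all classes, and $U=\one^\perp$.

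\emph{Kendall cost, upper bound.} Let $\bar\pi$ be the reversal of $\pi$, so that $x_{\bar\pi}=-x_\pi$. Assign to each pair $\{\pi,\bar\pi\}$ its own pair of opposite unit coordinate vectors in $\R^{m!/2}$. This code is an orbit of the signed permutation group, which is a reflection group. Since $x_\pi$ is a linear function of $w_\pi$, it is a reflection code.

\emph{Kendall cost, edges.} Let $\Gamma$ be the graph on the items whose edges are the pairs on which $\pi$ and $\pi'$ disagree. Both rankings orient $\Gamma$ and its complement transitively. We claim that $\{\pi,\pi'\}$ is an edge of $V$ if $\Gamma$ has exactly two transitive orientations.

The rankings that agree with $\pi$ outside $\Gamma$ form a face. Consider an induced path $i,j,k$ of $\Gamma$, named so that $i$ precedes $k$ throughout that face. On the face, the indicator that $j$ lies between $i$ and $k$ equals $\mathbb I(i\text{ precedes }j)-\mathbb I(k\text{ precedes }j)$. This function is affine and nonnegative, and it vanishes at $\pi$ and $\pi'$. The common zeros of all these functions form a face whose rankings orient $\Gamma$ transitively. Its only vertices are $\pi$ and $\pi'$, as claimed.

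The claim applies when $\Gamma$ is a path with one or two edges, together with isolated vertices. Thus $\pi$ forms a triangle with the two rankings obtained by exchanging ranks $i,i+1$ and ranks $i+1,i+2$. All edges given by adjacent exchanges have the same scalar $\kappa$, and $V$ is indecomposable.

\emph{Kendall cost, lower bound.} Let $\pi'=\tau\pi$, where $\tau$ is a simple permutation as defined in Fact~C. Then $\Gamma$ is isomorphic to the inversion graph of $\tau$. Both $\Gamma$ and its complement have exactly two transitive orientations, and $\{\pi,\pi'\}$ is an edge.

Parallel differences are again equal up to sign. If $x_\rho-x_{\rho'}=x_\pi-x_{\pi'}$, then $\rho$ agrees with $\pi$ on $\Gamma$, and $\rho,\rho'$ induce a common transitive orientation of the complement. So $(\rho,\rho')$ is $(\pi,\pi')$ or $(\bar\pi',\bar\pi)$. By Theorem~\ref{thm:swap}, $U$ is invariant under $(\pi\ \pi')$ or under $(\pi\ \pi')(\bar\pi\ \bar\pi')$. Every $h\in L_0\subseteq U$ satisfies $h_{\bar\pi}=-h_\pi$. It follows that $U$ contains
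\[
e_\pi-e_{\pi'}\qquad\text{or}\qquad e_\pi-e_{\pi'}-e_{\bar\pi}+e_{\bar\pi'} .
\]
Define a linear map $J$ by $Je_\pi=e_\pi-e_{\bar\pi}$. In either case $JU$ contains $Je_\pi-Je_{\pi'}$. If the simple permutations generate the symmetric group, then summing along a path from $\pi$ to $\bar\pi$ gives $2Je_\pi\in JU$. Hence $d\ge\rank J=m!/2$.

It remains to prove generation. Let $k=\lfloor m/2\rfloor\ge4$. Consider the permutations that list the even values first, ending with $2k$, then list the odd values, starting with $1$, and do not have $m$ in the last position. An interval of length at least two contains both parities, so it contains $2k$ and $1$. It then contains all of $1,\dots,2k$. It also contains $m$, which is neither first nor last. These permutations are therefore simple.

Fix one of them, with $m$ in position $k+2$ if $m$ is odd. It stays in the family if we exchange the values $i,i+2$ for $2\le i\le2k-3$. It also stays in the family if we exchange the positions $1,2$, the positions $2,3$, the positions $2k-1,2k$, or, for odd $m$, the positions $2k,2k+1$. All these transpositions thus lie in the generated group. They form a connected graph on $\{1,\dots,m\}$, so they generate the symmetric group.
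\end{proof}

\begin{remark}
The cost polytopes in Theorems~\ref{thm:gp} and~\ref{thm:rank} are indecomposable. Whenever the least dimension found there exceeds $r$, Theorem~\ref{thm:standard} shows that no code of dimension $r$ is consistent for the exponential or the logit loss. In particular, centered pairwise comparisons fail as a code for the Kendall cost, and centered permutation matrices fail for the matching cost. Both codes are consistent with a quadratic surrogate.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have determined when the angle-based loss \eqref{eq:loss} can operate in the dimension given by the rank of a balanced cost matrix. For a generic margin loss, this happens exactly when the costs come from an orbit of a finite reflection group. The simplex, the cube, the regular polygon and the permutahedron are instances of this one construction. Other costs of small rank can require a dimension proportional to the number of classes.

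Several cases remain open. We have no necessary condition for singular cost matrices that are not balanced. For the exponential and logit losses, we do not know whether the additional hypothesis in Theorem~\ref{thm:standard} can be removed, or whether the exact values in Theorems~\ref{thm:gp} and~\ref{thm:rank} persist. Finally, a reflection code attains the least dimension in every case computed here, and it would be useful to know whether this always holds for generic losses.

\section{Appendix}

We use the following published results.

\paragraph{Fact A \citep[Section 1.12]{Humphreys1990}.} Let $G$ be a finite reflection group. If $\ip{n}{a}\ip{n}{x}\ge0$ for every root $n$, then $a$ and $x$ lie in a common closed chamber, and $\ip{a}{x}\ge\ip{a}{gx}$ for all $g\in G$.

\paragraph{Fact B \citep[Chapter II, Proposition 3.3 and Theorem 4.13]{Golubitsky1973}.} The space $C^\infty(\R,\R)$ with the Whitney topology is a Baire space. Let $Z$ be a submanifold of $\R^{3N}$. For a residual set of functions $\ell$, the map $(z_i)_{i=1}^N\mapsto(z_i,\ell(z_i),\ell'(z_i))_{i=1}^N$, defined on tuples of distinct reals, is transverse to $Z$.

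\paragraph{Fact C \citep{Gallai1967,Brignall2010}.} An \emph{interval} of a permutation of length $m\ge4$ is a set of consecutive positions whose values form a set of consecutive integers. The permutation is \emph{simple} if it has no interval of length strictly between $1$ and $m$. The inversion graph of a simple permutation and its complement are prime comparability graphs, and each has exactly two transitive orientations.

\begin{thebibliography}{99}

\bibitem[\'Avila Pires et~al.(2013)]{Pires2013}
\'Avila Pires, B., Ghavamzadeh, M., and Szepesv\'ari, C. (2013), ``Cost-Sensitive Multiclass Classification Risk Bounds,'' in \textit{Proceedings of the 30th International Conference on Machine Learning}.

\bibitem[Brignall(2010)]{Brignall2010}
Brignall, R. (2010), ``A Survey of Simple Permutations,'' in \textit{Permutation Patterns}, Cambridge University Press, pp. 41--65.

\bibitem[Eaton and Perlman(1977)]{Eaton1977}
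Eaton, M.~L. and Perlman, M.~D. (1977), ``Reflection Groups, Generalized Schur Functions, and the Geometry of Majorization,'' \textit{The Annals of Probability}, 5, 829--860.

\bibitem[Gallai(1967)]{Gallai1967}
Gallai, T. (1967), ``Transitiv orientierbare Graphen,'' \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, 18, 25--66.

\bibitem[Golubitsky and Guillemin(1973)]{Golubitsky1973}
Golubitsky, M. and Guillemin, V. (1973), \textit{Stable Mappings and Their Singularities}, Springer.

\bibitem[Humphreys(1990)]{Humphreys1990}
Humphreys, J.~E. (1990), \textit{Reflection Groups and Coxeter Groups}, Cambridge University Press.

\bibitem[James and Hastie(1998)]{James1998}
James, G. and Hastie, T. (1998), ``The Error Coding Method and PICTs,'' \textit{Journal of Computational and Graphical Statistics}, 7, 377--387.

\bibitem[Kumoi(2026)]{Kumoi2026}
Kumoi, G. (2026), ``When Is Product Decoding of ECOC MAP-Consistent? Pair Structure and the $n$-vs-Rest Codes,'' arXiv:2611.33044.

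\bibitem[Lee et~al.(2004)]{Lee2004}
Lee, Y., Lin, Y., and Wahba, G. (2004), ``Multicategory Support Vector Machines: Theory and Application to the Classification of Microarray Data and Satellite Radiance Data,'' \textit{Journal of the American Statistical Association}, 99, 67--81.

\bibitem[Mao et~al.(2024)]{Mao2024}
Mao, A., Mohri, M., and Zhong, Y. (2024), ``Multi-Label Learning with Stronger Consistency Guarantees,'' in \textit{Advances in Neural Information Processing Systems 37}.

\bibitem[Mroueh et~al.(2012)]{Mroueh2012}
Mroueh, Y., Poggio, T., Rosasco, L., and Slotine, J.-J. (2012), ``Multiclass Learning with Simplex Coding,'' in \textit{Advances in Neural Information Processing Systems 25}.

\bibitem[Nueve et~al.(2024)]{Nueve2024}
Nueve, E., Waggoner, B., Kimpara, D., and Finocchiaro, J. (2024), ``Trading off Consistency and Dimensionality of Convex Surrogates for the Mode,'' arXiv:2402.10818.

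\bibitem[Osokin et~al.(2017)]{Osokin2017}
Osokin, A., Bach, F., and Lacoste-Julien, S. (2017), ``On Structured Prediction Theory with Calibrated Convex Surrogate Losses,'' in \textit{Advances in Neural Information Processing Systems 30}.

\bibitem[Ramaswamy and Agarwal(2016)]{Ramaswamy2016}
Ramaswamy, H.~G. and Agarwal, S. (2016), ``Convex Calibration Dimension for Multiclass Loss Matrices,'' \textit{Journal of Machine Learning Research}, 17(14), 1--45.

\bibitem[Saberian and Vasconcelos(2019)]{Saberian2019}
Saberian, M. and Vasconcelos, N. (2019), ``Multiclass Boosting: Margins, Codewords, Losses, and Algorithms,'' \textit{Journal of Machine Learning Research}, 20(137), 1--68.

\bibitem[Wilkie(2005)]{Wilkie2005}
Wilkie, A.~J. (2005), ``Liouville Functions,'' in \textit{Logic Colloquium 2000}, Lecture Notes in Logic 19, pp. 383--391.

\bibitem[Yang et~al.(2020)]{Yang2020}
Yang, Y., Guo, Y., and Chang, X. (2020), ``Angle-Based Cost-Sensitive Multicategory Classification,'' arXiv:2003.03691.

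\bibitem[Zhang and Liu(2014)]{Zhang2014}
Zhang, C. and Liu, Y. (2014), ``Multicategory Angle-Based Large-Margin Classification,'' \textit{Biometrika}, 101, 625--640.

\bibitem[Zilber(2002)]{Zilber2002}
Zilber, B. (2002), ``A Theory of a Generic Function with Derivations,'' in \textit{Logic and Algebra}, Contemporary Mathematics 302, pp. 85--99.

\end{thebibliography}
\end{document}
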